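\documentclass{article}
\usepackage{amsmath,amssymb}

\newtheorem{thrm}{Theorem}
\newtheorem{prpstn}{Proposition}
\newtheorem{rmrk}{Remark}

\newcommand{\dt}{\partial_t}
\newcommand{\dx}{\partial_x}
\newcommand{\dxx}{\partial_{xx}}
\newcommand{\tld}[1]{\widetilde{#1}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\ph}{\varphi}
\newcommand{\la}{\lambda}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newenvironment{pf}{\par\noindent\emph{Proof.} }{\hfill$\square$\par\medskip}

\begin{document}
\title{The Back and Forth Nudging algorithm with partial observations: convergence with nonlocal gains for the one-dimensional viscous linear transport equation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent English:\\
We study back and forth nudging for the viscous linear transport equation on an interval, with Dirichlet conditions and exact observations. With scalar gains, Auroux and Nodet obtained convergence when the whole interval is observed, and ill-posedness when only a subinterval is. We prove that observations on any set of positive measure, during any time window, are enough if the gain is a bounded, nonlocal, time-dependent operator. The gain can be chosen so that each iteration is well posed and multiplies the initial error by exactly a prescribed $\rho\in(0,1)$. For a general bounded observation operator, such a gain exists if and only if the eigenfunctions are uniformly observed. We also show that nonzero nonnegative scalar gains $K(t,x)$ supported in an interior subinterval always give an ill-posed problem, and that time-independent operator gains cannot give convergence in operator norm if a set of positive measure is unobserved.\\

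\noindent French:\\
Nous \'etudions le nudging direct et r\'etrograde pour l'\'equation de transport lin\'eaire visqueuse sur un intervalle, avec conditions de Dirichlet. Des observations exactes sur un ensemble de mesure positive suffisent \`a obtenir tout taux de convergence prescrit, avec un gain born\'e, non local et d\'ependant du temps. Nous caract\'erisons les op\'erateurs d'observation born\'es pour lesquels un tel gain existe, et donnons des obstructions pour des gains plus simples.
\end{abstract}

\section{Introduction and main results}
\label{sec:intro}

In data assimilation, one knows the equations of a system and some measurements of one of its trajectories, and one wants to recover that trajectory. Nudging \cite{Anthes} does this by adding to the equations a term proportional to the misfit with the measurements. In control theory the resulting system is a Luenberger observer \cite{Luenberger}. Its error is meant to become small for large times, so it does not by itself identify the initial state.

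The Back and Forth Nudging (BFN) algorithm of Auroux and Blum \cite{AB1,AB2} addresses this point. The nudged model is solved from time $0$ to time $T$, and then from $T$ back to $0$ with the sign of the feedback reversed. The state reached at time $0$ starts the next iteration. For reversible linear dynamics, convergence under partial observations is well understood: see Ramdani, Tucsnak and Weiss \cite{RTW}, Aalto \cite{Aalto}, and Brivadis, Andrieu, Serres and Gauthier \cite{BASG}.

With viscosity, the backward equation need not have a solution. Auroux and Nodet \cite{AN} studied this difficulty for transport equations, and in the viscous linear case they obtained convergence only with observations at every point of space. Later variants change the backward model, by reversing the diffusion \cite{ABN} or by a Voigt regularization \cite{FTV}. The true trajectory then no longer solves the backward equation, which introduces a bias. In their 2026 assessment of the method for dissipative systems, Farhat, Titi and Victor \cite{FTV} stress that its known successes rely on full observations, and they give examples of failure with sparse ones. Our aim is to prove convergence with partial observations for the viscous linear equation, without changing the backward model.

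One BFN step for this equation reads
\begin{equation}\label{eq:bfn}
\begin{array}{rl}
(F)&\left\{\begin{array}{l}
\dt u-\nu\dxx u+a(x)\dx u=-K(t)(u-u_{obs}),\\
u|_{x=0}=u|_{x=1}=0,\qquad u|_{t=0}=u_0,
\end{array}\right.\medskip\\
(B)&\left\{\begin{array}{l}
\dt\tld u-\nu\dxx\tld u+a(x)\dx\tld u=K'(t)(\tld u-u_{obs}),\\
\tld u|_{x=0}=\tld u|_{x=1}=0,\qquad \tld u|_{t=T}=u(T).
\end{array}\right.
\end{array}
\end{equation}
We use the following conventions throughout.
\begin{itemize}
\item As in \cite{AN}, $\nu>0$, $a\in W^{1,\infty}(0,1)$, and $K'=\kappa K$ for a fixed $\kappa>0$. The observations are exact: $u_{obs}$ solves $(F)$ with $K=0$ and an unknown initial state.
\item $H$ is the real space $L^2(0,1)$ with the scalar product $\ip fg=\int_0^1fg\,p\,dx$, where $p(x)=\exp(-\frac1\nu\int_0^xa)$. The Dirichlet operator $A=-\nu\dxx+a\dx$ is self-adjoint in $H$. Its eigenvalues are $\la_1<\la_2<\cdots$, with orthonormal eigenfunctions $\ph_n$.
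\item A \emph{gain} is a strongly measurable family of operators $K(t)$ on $H$ with $\sup_t\|K(t)\|<\infty$. It is \emph{scalar} if it is the multiplication by a function $K(t,x)$.
\item Solutions are mild solutions in $C([0,T];H)$. The errors are $w=u-u_{obs}$ and $\tld w=\tld u-u_{obs}$.
\item The step (\ref{eq:bfn}) is \emph{well posed} if it has a solution for every $u_0\in H$. The solution is then unique, and $\tld w(0)=Mw(0)$ for a bounded operator $M$. Otherwise the step is \emph{ill-posed}, and only a meagre set of $u_0$ admits a solution (see section \ref{sec:wp}).
\end{itemize}

Theorem 1 of \cite{AN} concerns scalar gains. If the gain equals a constant $K>0$ for $t\in[t_1,t_2]$ and vanishes otherwise, it states that
\begin{equation}\label{eq:AN}
\tld w(0)=e^{-(K+K')(t_2-t_1)}w(0).
\end{equation}
If the gain $K(x)$ is supported in a proper subinterval, it states that the step is ill-posed. In section \ref{sec:constr} we prove that (\ref{eq:AN}) can be recovered from observations on an arbitrarily small set.

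\begin{thrm}\label{thm:main}
Let $\omega\subset(0,1)$ be a measurable set of positive measure, $0\le t_1<t_2\le T$, and $\rho\in(0,1)$. There is a bounded, strongly continuous operator gain $K$, independent of $u_0$ and $u_{obs}$, such that:
\begin{enumerate}
\item $K(t)=K(t)\ind_\omega$, and $K(t)=0$ for $t\notin(t_1,t_2)$. Thus only the values of $u_{obs}$ on $(t_1,t_2)\times\omega$ are used.
\item The step (\ref{eq:bfn}) is well posed, and for every $u_0\in H$,
\begin{equation}\label{eq:main}
\tld w(0)=\rho\,w(0).
\end{equation}
\end{enumerate}
After $j$ iterations, the initial error is therefore $\rho^jw(0)$.
\end{thrm}

To our knowledge, this is the first convergence result for (\ref{eq:bfn}) that holds for all initial errors when part of the interval is never observed. It is a special case of the following characterization, whose proof is completed in section \ref{sec:nec}.

\begin{thrm}\label{thm:iff}
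Let $C$ be a bounded operator from $H$ to a real Hilbert space $Y$. Consider the gains $K(t)=L(t)C$, where $L(t):Y\to H$ is strongly measurable and uniformly bounded. The following are equivalent:
\begin{enumerate}
\item $\inf_{n\ge1}\|C\ph_n\|>0$.
\item For all $0\le t_1<t_2\le T$ and $\rho\in(0,1)$, there is a strongly continuous $L$, vanishing outside $(t_1,t_2)$, for which (\ref{eq:bfn}) is well posed and $M=\rho I$.
\item For some $L$, the step (\ref{eq:bfn}) is well posed and $\|M^j\|\to0$ as $j\to\infty$.
\end{enumerate}
\end{thrm}

Our gain is nonlocal in space, and its shape changes with time. The last result, also proved in section \ref{sec:nec}, explains both features.

\begin{thrm}\label{thm:obs}
Let $k\in L^\infty(0,T)$ be nonnegative and nonzero.
\begin{enumerate}
\item If $K(t,x)=k(t)g(x)$ with $g\in L^\infty(0,1)$, then (\ref{eq:bfn}) is well posed if and only if $g$ is constant.
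\item If $K\in L^\infty((0,T)\times(0,1))$ is nonnegative and nonzero, and vanishes for $x\notin[x_1,x_2]$, where $0<x_1<x_2<1$, then (\ref{eq:bfn}) is ill-posed.
\item If $K(t)=k(t)G$, where $G=G\ind_\omega$ is a bounded operator on $H$ and $|\omega|<1$, then either (\ref{eq:bfn}) is ill-posed, or $\|M^j\|\ge1$ for all $j$.
\end{enumerate}
\end{thrm}

In our class of solutions, the first two points extend the ill-posedness statement of \cite{AN}. The first needs no assumption on the support. The second allows any dependence on time, for interior supports.

\begin{rmrk}
If $C$ is compact, then $\|C\ph_n\|\to0$. By theorem \ref{thm:iff}, finitely many Fourier modes or local averages never give convergence in operator norm, even when they determine the solution. This complements the examples of \cite{FTV}, in which distinct solutions have the same observations.
\end{rmrk}

\begin{rmrk}
Boundedness of the gain is an essential part of theorem \ref{thm:main}. Feedbacks that blow up can bring a parabolic equation to zero in finite time, as in Coron and Nguyen \cite{CN}, and $w(T)=0$ would make $(B)$ trivial. With a bounded gain, $w(T)\ne0$ whenever $w(0)\neq0$.
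\end{rmrk}

The construction borrows several known tools. These are the moment method of Fattorini and Russell \cite{FR}, series of derivatives of a Gevrey function as in \cite{LMR}, corrections on shrinking time intervals in the spirit of \cite{LR}, and the solution of the Kadison--Singer problem \cite{MSS}. The use of time-dependent feedback to prescribe the behaviour of a transition matrix goes back to Brunovsk\'y \cite{Bru}. The difficulty specific to (\ref{eq:bfn}) is that one gain enters two equations with opposite signs, and the ranges of their propagators must match exactly.

Section \ref{sec:prelim} collects preliminary facts, and section \ref{sec:concl} discusses the scope of the results.

\section{Viscous linear transport equation: preliminaries}
\label{sec:prelim}

\subsection{Eigenvalues and eigenfunctions}

The substitution $\ph\mapsto\sqrt p\,\ph$ turns $A$ into $-\nu\dxx+a^2/(4\nu)-a'/2$, whose potential is bounded. By the classical Sturm--Liouville asymptotics \cite[Chapter 2]{PT}, the eigenvalues are simple and, for a suitable choice of signs,
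\begin{equation}\label{eq:asym}
\la_n=\nu\pi^2n^2+O(1),\qquad \sqrt{p(x)}\,\ph_n(x)=\sqrt2\sin(n\pi x)+O(1/n),
\end{equation}
uniformly in $x$. Hence there is $\gamma>0$ such that
\begin{equation}\label{eq:gap}
|\la_n-\la_m|\ge\gamma|n^2-m^2|\qquad\text{for all }n,m.
\end{equation}
With $j=|n-m|$, the right-hand side is at least $\gamma j\max(j,n)$. It follows that, for $\tau>0$,
\begin{equation}\label{eq:sums}
\begin{gathered}
\sum_{m\ne n}e^{-\tau|\la_n-\la_m|}\le\frac2{\gamma\tau n},\qquad
\sum_{m\ne n}\frac1{|\la_n-\la_m|^2}\le\frac4{\gamma^2n^2},\\
\lim_{n\to\infty}\sum_{m\ne n}\frac1{|\la_n-\la_m|}=0.
\end{gathered}
\end{equation}

\subsection{Well-posedness of one step}
\label{sec:wp}

The errors satisfy
\begin{equation}\label{eq:err}
\dt w+Aw=-K(t)w,\qquad \dt\tld w+A\tld w=\kappa K(t)\tld w,\qquad \tld w(T)=w(T).
\end{equation}
Following \cite{AN}, let $S_+(\alpha,\beta)$ and $S_-(\alpha,\beta)$ be the propagators of these two equations, both solved forward from time $\alpha$ to time $\beta$. Solving (\ref{eq:bfn}) means finding $\tld w(0)\in H$ with
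\begin{equation}\label{eq:match}
S_-(0,T)\tld w(0)=S_+(0,T)w(0).
\end{equation}

We use the backward uniqueness theorem \cite{BT}: if the operators $B(t)$ are uniformly bounded on $H$, a solution of $\dt v+Av=B(t)v$ that vanishes at the final time vanishes identically. So (\ref{eq:match}) has at most one solution. The pairs $(w(0),\tld w(0))$ satisfying (\ref{eq:match}) form a closed subspace of $H\times H$. If its first projection is $H$, then $M$ is bounded, by the closed graph theorem. If not, this projection is meagre, by the open mapping theorem.

\subsection{A uniformly bounded biorthogonal family}

Fix a function $\chi\ge0$ supported in $[-1,1]$, with integral $1$ and $\|\chi^{(i)}\|_\infty\le B_0^{i+1}(i!)^{3/2}$ for all $i\ge0$. A multiple of $\exp(-(1-t^2)^{-2})$ has these properties. Set $\chi_\tau(t)=\tau^{-1}\chi(t/\tau)$. In the following form of the moment method, the bound does not depend on $m$.

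\begin{prpstn}\label{prop:bio}
There is $B_1>0$ such that, for all $m\ge1$ and $\tau\in(0,1]$, some continuous function $q_{m,\tau}$ supported in $[-\tau,\tau]$ satisfies
\[
\int q_{m,\tau}(t)\,e^{(\la_m-\la_l)t}\,dt=\delta_{ml}\quad(l\ge1),\qquad \|q_{m,\tau}\|_\infty\le e^{B_1/\tau^2}.
\]
\end{prpstn}

\begin{pf}
Consider the entire function
\[
E(s)=\prod_{l\ne m}\Big(1-\frac s{\la_m-\la_l}\Big)=\sum_{i\ge0}e_is^i .
\]
Since $|\la_m-\la_l|\ge\gamma(m-l)^2$, the number $|e_i|$ is at most the coefficient of $s^i$ in
\[
\prod_{j\ge1}\Big(1+\frac s{\gamma j^2}\Big)^2=\frac{\sinh^2(\pi\sqrt{s/\gamma})}{\pi^2s/\gamma}=\sum_{i\ge0}\frac{2\,(4\pi^2s/\gamma)^i}{(2i+2)!}.
\]
Thus $|e_i|\le(4\pi^2/\gamma)^i/(i!)^2$. Define $q_{m,\tau}=\sum_i(-1)^ie_i\chi_\tau^{(i)}$, and let $B_2=4\pi^2B_0/\gamma$. The series converges uniformly, and the Cauchy--Schwarz inequality gives
\[
\|q_{m,\tau}\|_\infty\le\frac{B_0}\tau\sum_{i\ge0}\frac{(B_2/\tau)^i}{\sqrt{i!}}\le\frac{\sqrt2B_0}\tau\,e^{B_2^2/\tau^2}.
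\]
Integration by parts gives $\int q_{m,\tau}e^{st}dt=E(s)\int\chi_\tau e^{st}dt$. This equals $1$ for $s=0$, and $0$ for $s=\la_m-\la_l$ with $l\ne m$.
\end{pf}

For $n\ne m$ and any centre $t_0$, the function $\psi(t)=e^{-(\la_n-\la_m)t}q_{m,\tau}(t-t_0)$ therefore satisfies
\begin{equation}\label{eq:psi}
\int\psi(t)\,e^{(\la_n-\la_l)t}\,dt=\delta_{ml}\qquad(l\ge1).
\end{equation}
Taking $l=n$ shows that $\psi$ has integral zero.

\section{Convergence with partial observations}
\label{sec:constr}

This section proves the implication $1\Rightarrow2$ of theorem \ref{thm:iff}, and then theorem \ref{thm:main}. We assume $\inf_n\|C\ph_n\|>0$. Each gain below has the form $L(t)C$ on a time window, with $L$ bounded, strongly continuous and zero at both ends. Such gains can be concatenated.

Let $D$ and $D'$ be bounded operators, diagonal in the basis $(\ph_n)$. We say that a gain on $[\alpha,\beta]$ \emph{carries $D$ to $D'$} if
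\begin{equation}\label{eq:carry}
S_+(\alpha,\beta)\,D=D'\,S_-(\alpha,\beta).
\end{equation}
The zero gain carries $D$ to itself. If gains on two consecutive windows carry $D$ to $D'$ and $D'$ to $D''$, their concatenation carries $D$ to $D''$. By (\ref{eq:match}), it suffices to carry $I$ to $\rho I$ on $[t_1,t_2]$. We do so in finitely many windows, changing a group of diagonal entries in each.

\subsection{Case 1: high frequencies}

Each high mode will be nudged with its own time profile. This profile must cancel the influence of all the other modes, which leads to a nonlinear moment problem.

\begin{prpstn}\label{prop:moment}
For $c,\ell>0$ there are an integer $n_0(c,\ell)$ and a constant $h_*(c,\ell)$ with the following property. Let $\beta-\alpha=\ell$, $n\ge n_0(c,\ell)$, and $d_m\in(0,1]$ for all $m$. Then there is a continuous $h$, compactly supported in $(\alpha,\beta)$, with $|h|\le h_*(c,\ell)$, such that $\Phi(t)=\int_\alpha^th$ satisfies $\Phi(\beta)=c$ and
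\begin{equation}\label{eq:moment}
\int_\alpha^\beta e^{(\la_n-\la_m)t}\big(d_me^{\Phi(t)}+\kappa e^{-\kappa\Phi(t)}\big)h(t)\,dt=0\qquad\text{for all }m\ne n.
\end{equation}
\end{prpstn}

\begin{pf}
A translation in time multiplies each integral by a constant, so we may take $[\alpha,\beta]=[-\ell/2,\ell/2]$. Write $s_m=\la_n-\la_m$ and $W_m(\xi)=d_me^\xi+\kappa e^{-\kappa\xi}$. There is $\Gamma\ge1$, depending only on $c$ and $\kappa$, such that
\[
\Gamma^{-1}\le W_m\le\Gamma,\qquad|W_m'|\le\Gamma\qquad\text{on }[-1,c+1].
\]
Set
\[
\tau_0=\min(1,\ell/12),\qquad\tau_j=\frac{\tau_0}{(j+1)^2},\qquad b_0=\tau_0,\qquad b_{j+1}=b_j+3\tau_j .
\]
Then $\sup_jb_j=(1+\pi^2/2)\tau_0<\ell/2$.

Starting from $h_0=c\chi_{\tau_0}$, we construct continuous functions $h_j$ supported in $[-b_j,b_j]$, with integral $c$. Let $\Phi_j(t)=\int_\alpha^th_j$, and measure the defect in (\ref{eq:moment}) by
\[
r_m^j=\int e^{s_mt}W_m(\Phi_j)h_j\,dt,\qquad\varepsilon_j=\sup_{m\ne n}|r_m^j|\,e^{-|s_m|b_j}.
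\]
Since $h_0\ge0$, we have $\varepsilon_0\le\Gamma c$.

\emph{The correction.} Suppose that $h_j$ is constructed and $\varepsilon_j<\infty$. For $m\ne n$ put
\[
\psi_m(t)=e^{-s_mt}\,q_{m,\tau_j}\big(t-\operatorname{sgn}(s_m)(b_j+2\tau_j)\big).
\]
If $s_m>0$, this function is supported in $I_j=[b_j+\tau_j,b_{j+1}]$, where $\Phi_j=c$. If $s_m<0$, it is supported in $-I_j$, where $\Phi_j=0$. Let $c_m\in\{0,c\}$ be this value of $\Phi_j$. In both cases,
\[
|\psi_m|\le e^{B_1/\tau_j^2}\,e^{-|s_m|(b_j+\tau_j)}.
\]
Define
\[
g_j=-\sum_{m\ne n}\frac{r_m^j}{W_m(c_m)}\,\psi_m,\qquad h_{j+1}=h_j+g_j .
\]
By (\ref{eq:sums}), the series converges uniformly and
\begin{equation}\label{eq:eta}
\eta_j:=\|g_j\|_\infty\le\frac{2\Gamma e^{B_1/\tau_j^2}}{\gamma\tau_jn}\,\varepsilon_j .
\end{equation}

\emph{The new defect.} Each $\psi_m$ has integral zero. Hence $h_{j+1}$ has integral $c$, and $\Phi_{j+1}-\Phi_j$ is supported in $I_j\cup(-I_j)$ and bounded by $2\tau_j\eta_j$. On that set $h_j=0$. By (\ref{eq:psi}),
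\[
\int e^{s_lt}W_l(\Phi_j)g_j\,dt=-\sum_{m\ne n}r_m^j\,\frac{W_l(c_m)}{W_m(c_m)}\,\delta_{ml}=-r_l^j\qquad(l\neq n).
\]
Consequently
\[
r_l^{j+1}=\int_{I_j\cup(-I_j)}e^{s_lt}\big(W_l(\Phi_{j+1})-W_l(\Phi_j)\big)g_j\,dt .
\]
If $\eta_j\le1/2$, the arguments of $W_l$ in this integral lie in $[-1,c+1]$, and so
\begin{equation}\label{eq:eps}
\varepsilon_{j+1}\le8\Gamma\eta_j^2 .
\end{equation}

\emph{Convergence.} By (\ref{eq:eta}) and (\ref{eq:eps}), there is $Q\ge1$, independent of $n$, $j$ and $(d_m)$, such that
\[
\eta_0\le Q/n,\qquad \eta_{j+1}\le Q^{(j+2)^4}\eta_j^2\quad\text{if }\eta_j\le1/2 .
\]
Let $\Sigma_j=\sum_{0\le i<j}(i+2)^42^{-i-1}$, which increases to a finite limit $\Sigma$. Choose $n_0(c,\ell)\ge2Q^{\Sigma+1}$. For $n\ge n_0(c,\ell)$, induction gives
\[
\eta_j\le(Q^{\Sigma_j}\eta_0)^{2^j}\le2^{-2^j}\qquad(j\ge0).
\]
So the construction continues for all $j$, and $h_j$ converges uniformly to a function $h$ with $|h|\le\|h_0\|_\infty+1$. Since $\varepsilon_j\to0$, letting $j\to\infty$ in $r_m^j$ gives (\ref{eq:moment}).
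\end{pf}

Recall that $(f_n)$ is a \emph{Riesz sequence} if $\|\sum x_nf_n\|^2$ is bounded above and below by positive multiples of $\sum x_n^2$. It is a \emph{Bessel sequence} if $\sum|\ip y{f_n}|^2$ is bounded by a multiple of $\|y\|^2$. Every Riesz sequence has a biorthogonal Bessel sequence.

\begin{prpstn}\label{prop:high}
Let $\Lambda$ be a set of integers $n\ge n_0(c,\ell)$ such that $(C\ph_n)_{n\in\Lambda}$ is a Riesz sequence. Let $D$ have diagonal entries $d_m\in(0,1]$, equal to $1$ on $\Lambda$. Let $D'$ be obtained by replacing the entries on $\Lambda$ by $e^{-(1+\kappa)c}$. Then, on any window $[\alpha,\beta]$ of length $\ell$, some gain carries $D$ to $D'$.
\end{prpstn}

\begin{pf}
Let $(y_n)_{n\in\Lambda}$ be a Bessel sequence biorthogonal to $(C\ph_n)_{n\in\Lambda}$. For $n\in\Lambda$, let $h^{(n)}$ and $\Phi^{(n)}$ be given by proposition \ref{prop:moment} for the sequence $(d_m)$. Set
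\[
L(t)y=\sum_{n\in\Lambda}h^{(n)}(t)\ip y{y_n}\ph_n .
\]
The $h^{(n)}$ are continuous and uniformly bounded, so $L$ is bounded and strongly continuous. We check (\ref{eq:carry}) on each $\ph_m$.

If $m\in\Lambda$, then $K(t)\ph_m=h^{(m)}(t)\ph_m$. Hence $S_+\ph_m=e^{-\la_m\ell-c}\ph_m$ and $S_-\ph_m=e^{-\la_m\ell+\kappa c}\ph_m$, as required.

Now let $m\notin\Lambda$, and put $\sigma_+=1$, $\sigma_-=-\kappa$. The components of $S_\pm(\alpha,t)\ph_m$ outside $\Lambda$ evolve freely, so these components satisfy (\ref{eq:carry}). For $n\in\Lambda$, the $n$-th component $v_\pm$ solves
\[
v_\pm'+(\la_n+\sigma_\pm h^{(n)})v_\pm=-\sigma_\pm h^{(n)}\ip{C\ph_m}{y_n}e^{-\la_m(t-\alpha)},\qquad v_\pm(\alpha)=0.
\]
With $\zeta=\ip{C\ph_m}{y_n}e^{\la_m\alpha-\la_n\beta}$, this gives
\[
v_\pm(\beta)=-\sigma_\pm\zeta e^{-\sigma_\pm c}\int_\alpha^\beta e^{(\la_n-\la_m)t}e^{\sigma_\pm\Phi^{(n)}}h^{(n)}\,dt .
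\]
The $n$-th component of $(S_+D-D'S_-)\ph_m$ is $d_mv_+(\beta)-e^{-(1+\kappa)c}v_-(\beta)$, that is,
\[
-\zeta e^{-c}\int_\alpha^\beta e^{(\la_n-\la_m)t}\big(d_me^{\Phi^{(n)}}+\kappa e^{-\kappa\Phi^{(n)}}\big)h^{(n)}\,dt .
\]
It vanishes by (\ref{eq:moment}).
\end{pf}

\subsection{Case 2: low frequencies}

Finitely many modes are not covered by proposition \ref{prop:high}. We will damp one high mode more than necessary, and then transfer the excess to them.

\begin{prpstn}\label{prop:low}
Suppose that $C\ph_n$, $C\ph_m$, $C\ph_l$ are pairwise linearly independent. Let $\xi>0$, and let $X$ be the diagonal operator that multiplies $\ph_n$ by $\xi$, multiplies $\ph_m$ by $1/\xi$, and fixes the other eigenfunctions. Then, on any window, some gain carries every bounded diagonal $D$ to $XD$.
\end{prpstn}

\begin{pf}
Call a pair $(X_+,X_-)$ of bounded operators \emph{realizable} if, on every window $[\alpha,\beta]$, there is a gain with
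\[
S_\pm(\alpha,\beta)e^{-\alpha A}=e^{-\beta A}X_\pm .
\]
Splitting the window in two shows that the componentwise product of realizable pairs is realizable.

Write $E_{nm}v=\ip v{\ph_m}\ph_n$. We claim that, for every real $\theta$, the pair
\[
R_{nm}(\theta)=(I-\theta E_{nm},\;I+\kappa\theta E_{nm})
\]
is realizable. Choose $y_*\in Y$ with $\ip{C\ph_n}{y_*}=0$ and $\ip{C\ph_m}{y_*}=1$. Choose $\psi$ as in (\ref{eq:psi}), supported in $(\alpha,\beta)$, and set $L(t)y=\theta\psi(t)\ip y{y_*}\ph_n$. Then $K(t)$ has range in $\mathbb R\ph_n$, and $K(t)\ph_n=0$. With $\sigma_\pm$ as above, Duhamel's formula gives, for every $i$,
\begin{align*}
S_\pm e^{-\alpha A}\ph_i&=e^{-\la_i\beta}\ph_i-\sigma_\pm\theta\ip{C\ph_i}{y_*}\Big(\int\psi\,e^{(\la_n-\la_i)t}dt\Big)e^{-\la_n\beta}\ph_n\\
&=e^{-\beta A}(I-\sigma_\pm\theta E_{nm})\ph_i .
\end{align*}
This proves the claim. The same argument applies to any ordered pair of distinct indices among $n,m,l$.

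The usual commutator identity for elementary matrices gives
\[
R_{nl}(\theta)R_{lm}(1)R_{nl}(-\theta)R_{lm}(-1)=(I+\theta E_{nm},\;I+\kappa^2\theta E_{nm}).
\]
Multiplying by $R_{nm}(-\kappa\theta)$, we obtain $(I+(1+\kappa)\theta E_{nm},\,I)$. So all the pairs $(I+\theta E_{nm},I)$ are realizable, and by symmetry so are the pairs $(I+\theta E_{mn},I)$. Every real $2\times2$ matrix of determinant $1$ is a product of elementary matrices of these two types. Hence $(X,I)$ is realizable.

Since $X$ is diagonal and $e^{-\alpha A}$ has dense range, the corresponding gain satisfies $S_+=Xe^{-(\beta-\alpha)A}$ and $S_-=e^{-(\beta-\alpha)A}$. Thus $S_+D=XDS_-$.
\end{pf}

\subsection{Proof of theorem \ref{thm:main} and of sufficiency in theorem \ref{thm:iff}}

We use the following theorem, formerly the Feichtinger conjecture: \emph{a Bessel sequence whose norms are bounded below by a positive constant can be partitioned into finitely many Riesz sequences}. It follows from the solution of the Kadison--Singer problem by Marcus, Spielman and Srivastava \cite{MSS}, through the implication proved in \cite{CCLV}; see also \cite[Section 4]{Bownik}.

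The sequence $(C\ph_n)$ is Bessel, since $\sum_n|\ip y{C\ph_n}|^2=\|C^*y\|^2$. Let $\Lambda_1,\dots,\Lambda_N$ be the resulting partition of the indices. Divide $[t_1,t_2]$ into $N+2$ windows of equal length $\ell$. Define $c>0$ by $\rho=e^{-(1+\kappa)c}$, and put $n_0=n_0(c,\ell)$.

For fixed $n$, we have $\ip{C\ph_m}{C\ph_n}\to0$ as $m\to\infty$, while $\|C\ph_m\|$ stays bounded below. So only finitely many $C\ph_m$ are collinear with $C\ph_n$. We can therefore choose $m_*\ge\max(n_0,n_0(n_0c,\ell))$, and then $l_*$, such that $C\ph_n$, $C\ph_{m_*}$, $C\ph_{l_*}$ are pairwise independent for each $n<n_0$. Starting from $D=I$, we proceed as follows.
\begin{enumerate}
\item On the first window, apply proposition \ref{prop:high} with $\Lambda=\{m_*\}$ and with $n_0c$ in place of $c$. The entry $d_{m_*}$ becomes $\rho^{n_0}$.
\item Subdivide the second window. For $n=1,\dots,n_0-1$ in turn, apply proposition \ref{prop:low} to $(n,m_*,l_*)$ with $\xi=\rho$. The entries with $n<n_0$ or $n=m_*$ are now $\rho$, and all the others are $1$.
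\item On the last $N$ windows, apply proposition \ref{prop:high} to the sets $\{n\in\Lambda_i:n\ge n_0,\ n\ne m_*\}$, for $i=1,\dots,N$.
\end{enumerate}
All the entries are now $\rho$. Extending the gain by zero to $[0,T]$, we get
\[
S_+(0,T)=\rho\,S_-(0,T).
\]
So $\tld w(0)=\rho w(0)$ solves (\ref{eq:match}) for every $w(0)$. This proves $1\Rightarrow2$ in theorem \ref{thm:iff}.

For theorem \ref{thm:main}, take $Y=H$ and $C=\ind_\omega$. Each $\ph_n$ has finitely many zeros, so $C\ph_n\ne0$. By (\ref{eq:asym}) and the Riemann--Lebesgue lemma, $\|C\ph_n\|^2\to|\omega|>0$. Hence $\inf_n\|C\ph_n\|>0$, and the theorem follows.

\section{Necessary conditions on the observations and the gain}
\label{sec:nec}

In this section the gain is fixed, and $b=\max(1,\kappa)\sup_t\|K(t)\|$. Constants may depend on the gain, but not on $n$. For $v\in H$ we write $v_m=\ip v{\ph_m}$. We denote by $P_n^-$ and $P_n^+$ the orthogonal projections on the modes $m<n$ and $m>n$.

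\subsection{High frequency solutions}

We need solutions of (\ref{eq:err}) of size $e^{-\la_nt}$. They are obtained by a standard spectral gap argument.

\begin{prpstn}\label{prop:dich}
Let $B=-K$ or $B=\kappa K$, and let $n$ be large enough. For every $f\in H$ with $P_n^-f=0$, the problem
\begin{equation}\label{eq:z}
\dt z+(A-\la_n)z=B(t)z,\qquad(I-P_n^-)z(0)=f,\qquad P_n^-z(T)=0
\end{equation}
has a unique solution. There is a constant $c_1$ such that, on $[0,T]$, we have $\|z(t)\|\le c_1\|f\|$ and
\begin{gather}
|z_m(t)|\le\frac{c_1\|f\|}{|\la_m-\la_n|}+e^{-|\la_m-\la_n|t}|f_m|\qquad(m\ne n),\label{eq:zm}\\
\Big|z_n(t)-f_n\exp\int_0^t\ip{B(s)\ph_n}{\ph_n}ds\Big|\le\frac{c_1\|f\|}n .\label{eq:zn}
\end{gather}
Moreover $\|P_n^-z(0)\|\le c_1\|f\|/n$.
\end{prpstn}

\begin{pf}
Let $z$ be a solution, and $Z=\sup_t\|z(t)\|$. Integrate the equation for $z_m$ from $0$ if $m>n$, and from $T$ if $m<n$. This gives
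\[
|z_m(t)|\le\frac{bZ}{|\la_m-\la_n|}+e^{-|\la_m-\la_n|t}|f_m| .
\]
By (\ref{eq:sums}), $\|P_n^-z(0)\|\le2bZ/(\gamma n)$, and $z^\perp=z-z_n\ph_n$ satisfies
\[
\|z^\perp(t)\|\le\frac{2bZ}{\gamma n}+e^{-\gamma nt}\|f\|.
\]
Since $z_n'=\ip{B\ph_n}{\ph_n}z_n+\ip{Bz^\perp}{\ph_n}$, the left-hand side of (\ref{eq:zn}) is at most $be^{bT}(2bTZ+\|f\|)/(\gamma n)$. Together these bounds give $Z\le O(1)\|f\|+O(1/n)Z$. For large $n$ we absorb the last term, and all the estimates follow. They also imply uniqueness.

For existence, consider the linear map that sends $v\in P_n^-H$ to $P_n^-z(T)$, where $z$ solves the differential equation with $z(0)=v$. It is injective, by uniqueness for $f=0$. As $P_n^-H$ has finite dimension, it is onto $P_n^-H$. So for every $f$ there is $v\in P_n^-H$ such that the solution starting from $f+v$ satisfies (\ref{eq:z}).
\end{pf}

\subsection{End of the proof of theorem \ref{thm:iff}}
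\label{sec:end}

Assume that (\ref{eq:bfn}) is well posed, and set
\[
\mu_n=\exp\Big(-(1+\kappa)\int_0^T\ip{K(t)\ph_n}{\ph_n}\,dt\Big).
\]
We claim that
\begin{equation}\label{eq:lower}
\|M^j\|\ge\limsup_{n\to\infty}\mu_n^j\qquad\text{for every }j\ge1.
\end{equation}

Let $P_n^-f=0$, and let $z$ solve (\ref{eq:z}) with $B=-K$. Then $w=e^{-\la_nt}z$ is a forward error. Let $\tld w$ be the corresponding backward error, and $\tld z=e^{\la_nt}\tld w$. We have $\tld z(T)=z(T)$ and $\tld z(0)=Mz(0)$. Thus $\tld z$ solves (\ref{eq:z}) with $B=\kappa K$ and a datum of norm $O(\|f\|)$.

Apply proposition \ref{prop:dich} to both $z$ and $\tld z$, and compare the two estimates (\ref{eq:zn}) at $t=T$. Since $z(0)=f+O(\|f\|/n)$ and $M$ is bounded, we obtain
\[
\|P_n^-Mf\|=O(\|f\|/n),\qquad\ip{Mf}{\ph_n}=\mu_nf_n+O(\|f\|/n).
\]
By induction on $j$, taking $f=(I-P_n^-)M^{j-1}\ph_n$, it follows that for each fixed $j$,
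\[
\|P_n^-M^j\ph_n\|=O(1/n),\qquad\ip{M^j\ph_n}{\ph_n}=\mu_n^j+O(1/n).
\]
This proves (\ref{eq:lower}).

Now let $K=LC$, and suppose that $\inf_n\|C\ph_n\|=0$. If $C\ph_n=0$ for some $n$, then $M\ph_n=\ph_n$. Otherwise $\|C\ph_n\|\to0$ along a subsequence, and along it $\mu_n\to1$. In both cases $\|M^j\|\ge1$ for all $j$. This proves $3\Rightarrow1$. As $2\Rightarrow3$ is obvious, theorem \ref{thm:iff} is proved.

\subsection{Proof of theorem \ref{thm:obs}}

In the second point of the theorem, define $k(t)=\int_0^1K(t,x)\,dx$. The $\ph_m$ are uniformly bounded, so in all three cases
\begin{equation}\label{eq:size}
|\ip{K(t)v}{\ph_m}|\le c_2\,k(t)\,\|v\|_{L^\infty}\qquad(m\ge1).
\end{equation}
After the supremum of the essential support of $k$, we have $w=\tld w$ by backward uniqueness. We may therefore assume that this supremum is $T$; this changes neither well-posedness nor $M$.

Set $\mathcal I(\sigma)=\int_0^Te^{\sigma t}k(t)\,dt$. For every $\varepsilon\in(0,T)$ and $\sigma>0$ we have $\mathcal I(\sigma)\ge e^{\sigma(T-\varepsilon)}\int_{T-\varepsilon}^Tk$, and the last integral is positive. Hence, as $\sigma\to\infty$,
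\begin{equation}\label{eq:conc}
e^{\sigma T/2}=o(\mathcal I(\sigma)),\qquad\int_0^Te^{\sigma t}k(t)(T-t)\,dt=o(\mathcal I(\sigma)).
\end{equation}
The three points will follow from one necessary condition.

\begin{prpstn}\label{prop:off}
Assume that (\ref{eq:bfn}) is well posed, and fix $j\ge1$. If $n\to\infty$ and $\sigma=\la_{n+j}-\la_n+O(1)$, then
\begin{equation}\label{eq:off}
\int_0^Te^{\sigma t}\ip{K(t)\ph_n}{\ph_{n+j}}\,dt=o(\mathcal I(\sigma)).
\end{equation}
\end{prpstn}

\begin{pf}
Take $z$ and $\tld z$ as in section \ref{sec:end}, with $f=\ph_n$. By (\ref{eq:zn}), $z_n(T)$ lies between two positive constants for large $n$. Define
\[
y=\frac{z+\kappa\tld z}{(1+\kappa)z_n(T)} .
\]
Then $\|y(t)\|=O(1)$, $y_n(T)=1$ and $y_n'=O(1)$. Summing (\ref{eq:zm}) over $m$ and using (\ref{eq:sums}), we get
\begin{equation}\label{eq:y}
\|y(t)-\ph_n\|_{L^\infty}\le O(T-t)+o(1)\qquad\text{uniformly on }[T/2,T].
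\end{equation}

The difference $w-\tld w$ vanishes at time $T$, is bounded in $H$ at time $0$, and satisfies $(\dt+A)(w-\tld w)=-K(w+\kappa\tld w)$. Its component of index $n+j$ gives
\[
\int_0^Te^{(\la_{n+j}-\la_n)t}\ip{K(t)y(t)}{\ph_{n+j}}\,dt=O(1).
\]
Write $\la_{n+j}-\la_n=\sigma+\theta$, with $\theta$ bounded, and multiply by $e^{-\theta T}$:
\[
\int_0^Te^{\sigma t}\ip{K(t)e^{\theta(t-T)}y(t)}{\ph_{n+j}}\,dt=O(1).
\]
Now replace $e^{\theta(t-T)}y(t)$ by $\ph_n$. On $[0,T/2]$, this changes the integral by $O(e^{\sigma T/2})$. On $[T/2,T]$, by (\ref{eq:size}) and (\ref{eq:y}), it changes it by at most $\int_0^Te^{\sigma t}k(t)\big(O(T-t)+o(1)\big)dt$. Both errors are $o(\mathcal I(\sigma))$ by (\ref{eq:conc}).
\end{pf}

\subsubsection*{Case 1: $K(t,x)=k(t)g(x)$}

If the step is well posed, (\ref{eq:off}) says that $\ip{g\ph_n}{\ph_{n+j}}\to0$ for each $j\ge1$. By (\ref{eq:asym}),
\begin{equation}\label{eq:prod}
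p\,\ph_n\ph_{n+j}=\cos(j\pi x)-\cos((2n+j)\pi x)+O(1/n).
\end{equation}
The Riemann--Lebesgue lemma then gives $\int_0^1g(x)\cos(j\pi x)\,dx=0$ for all $j\ge1$, so $g$ is constant. Conversely, if $g$ is constant, both $S_\pm(0,T)$ are positive multiples of $e^{-TA}$, and (\ref{eq:match}) is always solvable.

\subsubsection*{Case 2: $K(t,x)\ge0$ with interior support}

Suppose that the step is well posed. Take a continuous function on $[0,1]$ with mean zero, equal to $3$ on $[x_1,x_2]$. A Fej\'er mean of its cosine series gives
\[
P(x)=\sum_{j=1}^Ja_j\cos(j\pi x),\qquad P\ge2\ \text{ on }[x_1,x_2].
\]
Let $R\ge1$ be an integer, let $N$ be a multiple of $J!$, and put $n_{ij}=N/j+i$. Define
\[
\Psi=\frac1R\sum_{j=1}^J\sum_{i=1}^Ra_j\,p\,\ph_{n_{ij}}\ph_{n_{ij}+j}.
\]
For any real $\xi$ we have $|\sum_{i=1}^R\cos(\xi+2i\pi x)|\le1/\sin(\pi x)$. So (\ref{eq:prod}) gives $\Psi=P+O(1/R)+O(1/N)$ on $[x_1,x_2]$. Fix $R$ so that $\Psi\ge1$ there for all large $N$.

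Put $\sigma=2\nu\pi^2N$. By (\ref{eq:asym}), $\la_{n_{ij}+j}-\la_{n_{ij}}=\sigma+O(1)$ for each of the finitely many pairs $(i,j)$. Thus (\ref{eq:off}) applies to all of them with the same $\sigma$. Since $K\ge0$, we obtain
\[
\mathcal I(\sigma)\le\int_0^T\!\!\int_0^1e^{\sigma t}K(t,x)\Psi(x)\,dx\,dt=o(\mathcal I(\sigma))\qquad(N\to\infty),
\]
which is a contradiction.

\subsubsection*{Case 3: $K(t)=k(t)G$}

Suppose that the step is well posed. The functions $G^*\ph_n$ are bounded in $H$ and vanish outside $\omega$. By (\ref{eq:off}), $\ip{\ph_{n-j}}{G^*\ph_n}\to0$ for each $j\ge1$.

Along a subsequence, $\sqrt p\,e^{\mathrm in\pi x}G^*\ph_n$ converges weakly in $L^2(0,1;\mathbb C)$ to a function $F$, which vanishes outside $\omega$. Extend $F$ to $(-1,1)$ by $F(-x)=-\overline{F(x)}$. By (\ref{eq:asym}), along this subsequence and for each $j\ge0$,
\[
\ip{\ph_{n-j}}{G^*\ph_n}\longrightarrow\sqrt2\,\operatorname{Im}\int_0^1Fe^{-\mathrm ij\pi x}dx=\frac1{\mathrm i\sqrt2}\int_{-1}^1Fe^{-\mathrm ij\pi x}dx .
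\]
So the Fourier coefficients of $F$ of positive index vanish, and $\overline F$ belongs to the Hardy space $H^2$ of the circle. A function of this space that vanishes on a set of positive measure is zero \cite[Theorem 17.18]{Rudin}. Since $|\omega|<1$, we get $F=0$.

Taking $j=0$ now gives $\ip{G\ph_n}{\ph_n}\to0$, hence $\mu_n\to1$, along the subsequence. By (\ref{eq:lower}), every power of $M$ has norm at least $1$. This completes the proof of theorem \ref{thm:obs}.

\section{Conclusion}
\label{sec:concl}

For the viscous linear transport equation on an interval, the failure of BFN with localized observations is due to the choice of a scalar gain. With a suitable bounded operator gain, exact observations on any set of positive measure give the same identity for the initial error as full observations do. For a general bounded observation operator, convergence in operator norm can be achieved exactly when the eigenfunctions are uniformly observed. The proof of theorem \ref{thm:iff} uses only self-adjointness and the gap condition (\ref{eq:gap}), so it also applies to any positive self-adjoint operator with compact resolvent whose eigenvalues are simple and satisfy (\ref{eq:gap}).

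These results assume exact data, as do those of \cite{AN}. We claim no stability with respect to noise. Indeed the solutions $e^{-\la_nt}\ph_n$ show that the initial state does not depend continuously on the observations in $L^2((t_1,t_2)\times\omega)$. Also, our gain is not required to be symmetric or positive, it may act outside $\omega$, and we have not estimated its norm in terms of $\rho$, $\omega$ and $t_2-t_1$.

Finally, the construction relies on linearity and on the one-dimensional spacing of the eigenvalues. It does not cover the viscous Burgers equation or general domains in higher dimension.

\begin{thebibliography}{BASG21}

\bibitem[Aal16]{Aalto} A. Aalto. Output error minimizing back and forth nudging method for initial state recovery. \emph{Systems Control Lett.}, 94, 2016. arXiv:1510.04528.

\bibitem[AB05]{AB1} D. Auroux and J. Blum. Back and forth nudging algorithm for data assimilation problems. \emph{C. R. Acad. Sci. Paris, Ser. I}, 340:873--878, 2005.

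\bibitem[AB08]{AB2} D. Auroux and J. Blum. A nudging-based data assimilation method: the Back and Forth Nudging (BFN) algorithm. \emph{Nonlin. Processes Geophys.}, 15:305--319, 2008.

\bibitem[ABN11]{ABN} D. Auroux, J. Blum, and M. Nodet. Diffusive Back and Forth Nudging algorithm for data assimilation. \emph{C. R. Acad. Sci. Paris, Ser. I}, 349:849--854, 2011.

\bibitem[AN12]{AN} D. Auroux and M. Nodet. The Back and Forth Nudging algorithm for data assimilation problems: theoretical results on transport equations. \emph{ESAIM Control Optim. Calc. Var.}, 18:318--342, 2012. Theorem numbers refer to arXiv:0809.4838.

\bibitem[Ant74]{Anthes} R. A. Anthes. Data assimilation and initialization of hurricane prediction models. \emph{J. Atmos. Sci.}, 31:702--719, 1974.

\bibitem[BASG21]{BASG} L. Brivadis, V. Andrieu, U. Serres, and J.-P. Gauthier. Luenberger observers for infinite-dimensional systems, Back and Forth Nudging and application to a crystallization process. \emph{SIAM J. Control Optim.}, 59, 2021. arXiv:2004.01568.

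\bibitem[Bow17]{Bownik} M. Bownik. The Kadison--Singer problem. arXiv:1702.04578, 2017.

\bibitem[Bru69]{Bru} P. Brunovsk\'y. Controllability and linear closed-loop controls in linear periodic systems. \emph{J. Differential Equations}, 6:296--313, 1969.

\bibitem[BT73]{BT} C. Bardos and L. Tartar. Sur l'unicit\'e r\'etrograde des \'equations paraboliques et quelques questions voisines. \emph{Arch. Rational Mech. Anal.}, 50:10--25, 1973.

\bibitem[CCLV05]{CCLV} P. G. Casazza, O. Christensen, A. M. Lindner, and R. Vershynin. Frames and the Feichtinger conjecture. \emph{Proc. Amer. Math. Soc.}, 133:1025--1033, 2005.

\bibitem[CN17]{CN} J.-M. Coron and H.-M. Nguyen. Null controllability and finite time stabilization for the heat equations with variable coefficients in space in one dimension via backstepping approach. \emph{Arch. Ration. Mech. Anal.}, 225:993--1023, 2017.

\bibitem[FR71]{FR} H. O. Fattorini and D. L. Russell. Exact controllability theorems for linear parabolic equations in one space dimension. \emph{Arch. Rational Mech. Anal.}, 43:272--292, 1971.

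\bibitem[FTV26]{FTV} A. Farhat, E. S. Titi, and C. Victor. A critical note on back-and-forth data assimilation nudging algorithm. arXiv:2604.20058, 2026.

\bibitem[LMR00]{LMR} B. Laroche, P. Martin, and P. Rouchon. Motion planning for the heat equation. \emph{Internat. J. Robust Nonlinear Control}, 10:629--643, 2000.

\bibitem[LR95]{LR} G. Lebeau and L. Robbiano. Contr\^ole exact de l'\'equation de la chaleur. \emph{Comm. Partial Differential Equations}, 20:335--356, 1995.

\bibitem[Lue66]{Luenberger} D. Luenberger. Observers for multivariable systems. \emph{IEEE Trans. Automat. Control}, 11:190--197, 1966.

\bibitem[MSS15]{MSS} A. W. Marcus, D. A. Spielman, and N. Srivastava. Interlacing families II: mixed characteristic polynomials and the Kadison--Singer problem. \emph{Ann. of Math.}, 182:327--350, 2015.

\bibitem[PT87]{PT} J. P\"oschel and E. Trubowitz. \emph{Inverse Spectral Theory}. Academic Press, 1987.

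\bibitem[RTW10]{RTW} K. Ramdani, M. Tucsnak, and G. Weiss. Recovering the initial state of an infinite-dimensional system using observers. \emph{Automatica}, 46:1616--1625, 2010.

\bibitem[Rud87]{Rudin} W. Rudin. \emph{Real and Complex Analysis}. McGraw-Hill, third edition, 1987.

\end{thebibliography}

\end{document}
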